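# Gaussian degree six saves exactly one mode in multimode pure-state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure bosonic state is a $G_t$ state if it is the unique ground state of a Hamiltonian of degree at most $t$ in the quadratures. Iosue et al. [1] introduced these states and asked how to learn them. We show that every pure state, with one vacuum mode appended, is a limit of $G_6$ states. With two vacuum modes, $G_4$ states suffice, and with none, no fixed degree does. For fixed $n\ge2$ and $t\ge6$, we prove that learning an $n$-mode pure $G_t$ state with mean photon number at most $E\ge1$ to small trace distance $\varepsilon$ takes $\Theta(E^{n-1}/\varepsilon^{2n})$ copies. This is the cost of learning an arbitrary pure state on $n-1$ modes. For $t=4$ and $n\ge3$, the saving is between one and two modes. Finally, for pure $G_4$ states with a bound on the second moment of the photon number and normalized gap at least $\Delta\le n^{-2}$, polynomially many copies suffice if and only if $\log(1/\Delta)$ is polynomially bounded. Our bounds concern copies, not running time.

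---

Gaussian states on $n$ modes can be learned from $\Theta(n^2/\varepsilon^2)$ copies [2], whereas general energy-constrained states require exponentially many [3]. Iosue et al. [1] proposed a hierarchy between these extremes. Its $t$-th level consists of the $G_t$ states, which are determined within that level by their first $t$ moments. They gave an efficient learner for Gaussian images of Fock states, which lie in $G_4$. They also posed the problem of learning an entire level, with $t=6$ as an example, and anticipated that moment methods would extend. This leads to our question: *How many copies does a promise of bounded Gaussian degree save?*

A $G_t$ state has only $O(n^t)$ real parameters, so one might expect a polynomial sample complexity. We show that for $t\ge6$ the promise is worth exactly one mode. We also determine how large a spectral gap must be promised to restore polynomial sample complexity for $t=4$.

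***States of bounded Gaussian degree.—*** Following Ref. [1], we take $t$ even and take pure $G_t$ states to be Schwartz vectors, so that all their moments are finite. States are pure unless stated otherwise. Let $N$ be the total photon number, and put
$$\|\psi\|_s=\|(N+1)^{s/2}\psi\| .$$
Convergence in $\|\cdot\|_{t/2}$ implies convergence in trace distance and convergence of all moments of order at most $t$.

**Theorem 1.** *Let $\psi$ be a unit Schwartz vector on $n\ge1$ modes.*

*(a) There are $G_6$ states on $n+1$ modes that converge to $\psi\otimes|0\rangle$ in $\|\cdot\|_3$.*

*(b) There are $G_4$ states on $n+2$ modes that converge to $\psi\otimes|00\rangle$ in $\|\cdot\|_2$.*

Schwartz vectors are dense, so every pure state is covered in trace distance. The End Matter shows that the extra mode in (a) cannot be removed at any degree, and that the degree in (b) cannot be lowered to two.

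All proofs are in the End Matter and the Supplemental Material. The mechanism is easiest to see in the Bargmann representation, where states are entire functions. Let $w$ be the variable of the extra mode, and consider
$$(1+\delta w)u''+\tfrac{\delta}{2}u'+\lambda^2u=0 .\tag{1}$$
The operator in Eq. (1) is cubic in the ladder operators. It has a singular point at $w=-1/\delta$, and its only entire solutions are the multiples of $\cos(2\lambda\sqrt{1+\delta w}/\delta)$. Hence
$$u'(0)/u(0)=-\lambda\tan(2\lambda/\delta).$$
A singularity far out in phase space thus fixes the ratio of the one-photon and vacuum amplitudes.

Now replace $\lambda^2$ by a quadratic operator on the original modes whose eigenvalues have rationally independent square roots. By Kronecker's theorem, the single parameter $\delta$ can tune these ratios to nearly arbitrary real values on any finite set of eigenvectors. A quadratic constraint forces the one-photon component to be a small multiple of a coherent state. The vacuum component then has whichever real coefficients we choose. A complex translation of the eigenvectors removes the restriction to real coefficients.

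***Learning states.—*** Let $S_t(n,E,\varepsilon)$ be the least number of copies from which every $n$-mode $G_t$ state with $\langle N\rangle\le E$ can be learned to trace distance $\varepsilon$ with probability at least $2/3$. Arbitrary collective measurements are allowed.

**Theorem 2.** *Let $E\ge1$ and $0<\varepsilon\le1/30$. For fixed $n\ge2$ and $t\ge6$,*
$$S_t(n,E,\varepsilon)=\Theta\!\left(E^{n-1}/\varepsilon^{2n}\right).\tag{2}$$
*For $t=4$ the same upper bound holds, and $S_4=\Omega(E^{n-2}/\varepsilon^{2n-2})$ when $n\ge3$. For $n=1$ and any fixed $t$, $S_t=O(\varepsilon^{-2}\log(E/\varepsilon))$.*

*Explicitly, put $m=1$ if $t\ge6$ and $m=2$ if $t=4$. For every $n>m$,*
$$S_t(n,E,\varepsilon)\ge\frac{\binom{M+n-m}{n-m}-1}{14400\,\varepsilon^2},\qquad M=\left\lfloor\frac{E}{400\varepsilon^2}\right\rfloor .\tag{3}$$

The same proof gives $\Theta(E^n/\varepsilon^{2n+2})$ for arbitrary $n$-mode pure states. Equation (2) is therefore the unrestricted complexity with one mode removed. At one photon per mode, $E=n$, Eq. (3) is exponential in $n$ already for $t=4$. So the efficiency of the learner in Ref. [1] cannot extend to the whole level containing its states.

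A gap changes the situation, as Ref. [1] observes. Let $|H|$ be the sum of the absolute values of the normal-ordered coefficients of $H$. Define the *normalized gap* as the spectral gap divided by $|H|$.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $0<\Delta\le n^{-2}$. Consider the $n$-mode $G_4$ states with $\langle(N+1)^2\rangle\le n^2$ that have a parent Hamiltonian of degree at most four and normalized gap at least $\Delta$. With $\ell=\log(1/\Delta)$, the number $S$ of copies needed to learn them to trace distance $1/10$ satisfies*
$$c\min\{2^{cn},\,\ell/\log^3\ell\}\le S\le Cn^4\ell .$$

Thus exponentially small gaps still allow polynomial sample complexity, and superpolynomial $\ell$ does not. Fermions behave differently: for them $O(n^{t+1}/\varepsilon^2)$ copies suffice with no gap promise (see the End Matter).

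***Comparison to prior work.—*** The closest work is Ref. [1], which defines the hierarchy and obtains polynomial sample complexity for gapped states by adapting Ref. [4]. The upper bound in Theorem 3 is a standard covering argument, similar to the one for qubits in Ref. [5]. The new part of that theorem is the lower bound. The packing behind Eq. (3) is modeled on Ref. [3], and Theorem 1 is what places it in the closure of the $G_t$ states.

Arzani, Booth, and Chabaud [6] realize arbitrary finite-dimensional Hamiltonians by polynomials whose degree grows with the photon cutoff. Our degree and number of extra modes do not depend on the target or the accuracy. Universal spin Hamiltonians [7] use auxiliary systems that grow with the target. Reference [8] shows that ground energy problems for bosonic Hamiltonians of fixed degree are undecidable, a computational rather than statistical obstruction. Reference [9] constructs distinct Schwartz states with identical moments, without a $G_t$ promise. Theorem 1 also contrasts with the stellar hierarchy, whose levels are closed in trace distance [10].

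Our degree reduction and the clock in Theorem 3 adapt perturbation gadgets and Feynman–Kitaev history states [11]. Storing a table in the residues of one integer is Gödel's coding idea. Theorem 1 is similar in spirit to Rubel's universal differential equation [12], although the mechanism is different.

***Conclusion.—*** For $t\ge6$, we have determined the sample complexity of pure $G_t$ states on any fixed number $n\ge2$ of modes, in both energy and accuracy. We have not settled whether one extra mode suffices at degree four, which would extend Eq. (2) to $t=4$. Our estimators are not designed to be fast, and the conjecture of Ref. [1] on time-efficient learning of gapped $G_t$ states is not addressed here.

---

## End Matter

### Limits on Theorem 1

**Proposition 4.** *For every $n$ and $t$, the $G_t$ states are nowhere dense among $n$-mode pure states.*

*Proof.* Each $G_t$ state is annihilated by a nonzero polynomial $P=H-E_0$ of degree at most $t$. Normalize the coefficients of $P$ and pass to a subsequence. This shows that every limit of $G_t$ states is also annihilated by such a polynomial, coefficient by coefficient.

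In the Bargmann representation, $a_j=\partial/\partial z_j$ and $a_j^\dagger=z_j$, so
$$Pz^k=\sum_{l\in\mathbb Z^n,\ \|l\|_1\le t}q_l(k)\,z^{k+l}.\tag{4}$$
The $q_l$ are polynomials of degree at most $t$, not all zero.

Given a polynomial state $\psi$, choose an integer $s>\deg\psi+2t$. Add to $\psi$ an arbitrarily small nonzero multiple of $\sum z^k$, summed over the grid $k\in\{s,2s,\dots,(t+1)s\}^n$. The vectors $P\psi$ and $Pz^k$ have pairwise disjoint supports. If $P$ annihilated the sum, every $q_l$ would vanish on the grid, and hence identically. So a dense set of states lies outside the closure of $G_t$. ∎

Degree two is insufficient with any number of extra modes. Gaussian states have positive mean photon parity, while $|1,0,\dots,0\rangle$ has parity $-1$.

### Approximate moments and mixed states

Reference [1] asks how accurately the first $t$ moments must be known to reconstruct a $G_t$ state. No accuracy suffices uniformly, even at bounded energy. The orthogonal states $(|0\rangle\pm|7\rangle)/\sqrt2$ share all moments of order at most six. Theorem 1 therefore gives nearly orthogonal two-mode $G_6$ states, with $\langle N\rangle<4$, whose first six moments are arbitrarily close. The same holds for three-mode $G_4$ states and four moments.

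Our Hamiltonians satisfy $H\ge(N+1)^{t/2}$. Their Gibbs states therefore converge to the ground state, in trace distance and in mean photon number, as the temperature tends to zero. Hence Eq. (3) also holds for the mixed $G_t$ states of Ref. [1].

### Finite-dimensional systems

Take $A=H-E_0$ and $r=1$ in Lemma S4 below. Together with Lemma S2, this shows that unique ground states of a $\mu$-dimensional linear family of Hamiltonians on $\mathbb C^D$ can be learned from $O(\mu\log(2D)/\varepsilon^2)$ copies. For fermionic Hamiltonians of degree $t$, we have $\mu=O(n^t)$ and $D=2^n$.

---

## Supplemental Material

### S1. Preliminary lemmas

We use three standard properties of the Bargmann representation.

- On a compact set, any fixed derivative of $\Phi$ is bounded by a constant times $\|\Phi\|$.
- A polynomial of degree $r$ in the ladder operators is bounded from $\|\cdot\|_{s+r}$ to $\|\cdot\|_s$.
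- Entire functions that converge pointwise under a common bound $Ce^{C|z|}$ converge in every $\|\cdot\|_s$.

We construct Hamiltonians of the form
$$H=(N+1)^d+\sum_{L\in\mathcal L}L^\dagger L,\tag{S1}$$
where $\mathcal L$ is a finite list of polynomials of degree at most $d$. The top-degree symbol of $H$ is positive away from the origin. Such an operator is essentially self-adjoint on Schwartz space, has discrete spectrum, and has Schwartz eigenvectors [13].

**Lemma S1.** *Let $\psi$ be a unit Schwartz vector, and let $\mathcal L_\nu$ be a sequence of such lists. Assume:*

*(i) There are Schwartz vectors $\Psi_\nu\to\psi$ in $\|\cdot\|_d$ with $\sum_{L\in\mathcal L_\nu}\|L\Psi_\nu\|^2\to0$.*

*(ii) If Schwartz vectors $\Phi_\nu$ converge in norm along a subsequence on which $\sum_{L\in\mathcal L_\nu}\|L\Phi_\nu\|^2$ is bounded, then their limit is a multiple of $\psi$.*

*Then $H_\nu$ has a unique ground state for large $\nu$. Up to phases, these ground states converge to $\psi$ in $\|\cdot\|_d$.*

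*Proof.* Choose any normalized ground states $\Phi_\nu$. By (i),
$$\|\Phi_\nu\|_d^2+\sum_L\|L\Phi_\nu\|^2\le\|\psi\|_d^2+o(1).$$
Since $(N+1)^{-d/2}$ is compact, every subsequence has a further subsequence that converges in norm and weakly in $\|\cdot\|_d$. By (ii), the limit is $\psi$ up to a phase. The displayed bound upgrades the weak convergence to convergence in $\|\cdot\|_d$.

If the ground space were degenerate infinitely often, we could choose $\Phi_\nu\perp\psi$ for those $\nu$, a contradiction. ∎

### S2. Description of the construction in Theorem 1

**Reduction to real coefficients.** For $R>0$, write $y_j=z_j+iR$ and $\mathbf 1=(1,\dots,1)$. We claim that real polynomials in $y$, with $R$ allowed to vary, are dense in every $\|\cdot\|_s$.

It suffices to approximate a polynomial $\psi(z)$ of some degree $M$. Choose a univariate polynomial $\vartheta$ such that $\vartheta-1$ vanishes to order at least $M+1$ at $i$, and $\vartheta$ vanishes to order at least $M+1$ at $-i$. With bars denoting conjugation of coefficients, the polynomial
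$$F(y)=\vartheta(y_1/R)\,\psi(y-iR\mathbf 1)+\bar\vartheta(y_1/R)\,\bar\psi(y+iR\mathbf 1)$$
is real. In terms of $z$, it equals
$$\vartheta(i+z_1/R)\,\psi(z)+\bar\vartheta(i+z_1/R)\,\bar\psi(z+2iR\mathbf 1).$$
As $R\to\infty$, the first term tends to $\psi$, and the coefficients of the second are $O(R^{-M-1}R^M)$. The degrees stay bounded, which proves the claim.

We may therefore fix $R$ and a normalized target $F=\sum_kF_ky^k$ with finitely many nonzero coefficients, all real.

**The main constraint.** Choose rationally independent $\omega_1,\dots,\omega_n>0$, so that the numbers $\omega\cdot k$ are distinct. Then choose $\sigma>0$ such that the numbers $\sqrt{\sigma+\omega\cdot k}$, for $k\in\mathbb N^n$, are rationally independent. This is possible because, as functions of $\sigma$, they are analytic with distinct branch points. Each nontrivial integer relation therefore holds for only countably many $\sigma$.

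Let $c=\partial_w$ and $c^\dagger=w$ act on the extra mode. For $\kappa,\delta>0$, define
$$T=(1+\delta c^\dagger)c^2+\frac\delta2c+\kappa^2\Big(\sigma+\sum_j\omega_j(a_j^\dagger+iR)a_j\Big).\tag{S2}$$
Expand a vector as $\Phi=\sum_ky^k\Phi_k(w)$, and put $\lambda_k=\kappa\sqrt{\sigma+\omega\cdot k}$. Under the substitution $w=\delta s^2/4-1/\delta$,
$$(T\Phi)_k=\frac{d^2\Phi_k}{ds^2}+\lambda_k^2\Phi_k.\tag{S3}$$
The point $w=0$ corresponds to $s_0=2/\delta$, where $dw/ds=1$. At $s=0$ we have $dw/ds=0$.

For any real $A_k$, the function $u_k=A_k\cos(\lambda_ks)$ is entire in $w$ and satisfies $T(y^ku_k)=0$. Below, arguments and primes refer to $w$. Then
$$u_k(0)=A_k\cos(\lambda_ks_0),\qquad u_k'(0)=-A_k\lambda_k\sin(\lambda_ks_0).\tag{S4}$$

**Choice of parameters.** Put $\eta=1/\nu$. We make three choices, in order.

*Step 1.* The polynomials $g_J=\sum_{|k|\le J}y^k/k!$ converge in every $\|\cdot\|_s$ to $e^{y_1+\dots+y_n}$, which is annihilated by each $a_j-1$. Choose $J\ge\max\{\nu,\deg F\}$ such that $\|(a_j-1)g_J\|\le\eta^2$ for all $j$.

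*Step 2.* Choose $\kappa$, $\delta$, and the $A_k$ so that $\Psi_\nu=\sum_{|k|\le J}y^ku_k(w)$ satisfies
$$|u_k(0)-F_k|+|u_k'(0)-\eta/k!|\le\eta^3\quad(|k|\le J),\qquad\|\Psi_\nu-F-\eta wg_J\|_3\le\eta^3 .\tag{S5}$$

To see that this is possible, fix $\kappa$. By Kronecker's theorem, the angles $(\lambda_ks_0)_{|k|\le J}$ are dense in the torus as $s_0$ ranges over any half-line. Every real pair has the form in Eq. (S4) for some amplitude and angle. Hence there are $\delta\le\kappa$ and $A_k$ for which each pair $(u_k(0),u_k'(0))$ is within $\kappa$ of $(F_k,\eta/k!)$.

With the principal square root, $s-s_0=2w/(1+\sqrt{1+\delta w})$. This has modulus at most $2|w|$ and tends to $w$ as $\delta\to0$. Also,
$$u_k=u_k(0)\cos\big(\lambda_k(s-s_0)\big)+u_k'(0)\,\frac{\sin\big(\lambda_k(s-s_0)\big)}{\lambda_k}.$$
As $\kappa\to0$, it follows that $u_k\to F_k+\eta w/k!$ pointwise under a common exponential bound. So Eq. (S5) holds for small $\kappa$.

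*Step 3.* Integrating Eq. (S3) by parts gives, for every Schwartz vector $\Phi$,
$$u_k(0)\Phi_k'(0)-u_k'(0)\Phi_k(0)=\int_0^{s_0}u_k\,(T\Phi)_k\,ds.\tag{S6}$$
The boundary term at $s=0$ vanishes because $dw/ds=0$ there. The path of integration is compact. So there is $C_\nu$ such that $\int_0^{s_0}|u_k||X_k|\,ds\le C_\nu\|X\|$ for every vector $X$ and all $|k|\le J$. Put $\Gamma=C_\nu\eta^{-2}$.

### S3. Proof of Theorem 1

**Part (a).** Take $d=3$ in Eq. (S1), with
$$\mathcal L_\nu=\{\Gamma T,\ \ \eta^{-1/2}c,\ \ \eta^{-2}(a_j-1)c\ \ (1\le j\le n)\}.$$

We first check condition (i) of Lemma S1. By Eq. (S5), $\Psi_\nu\to F\otimes|0\rangle$ in $\|\cdot\|_3$. Moreover,
$$T\Psi_\nu=0,\qquad\|c\Psi_\nu\|=O(\eta),\qquad\|(a_j-1)c\Psi_\nu\|=O(\eta^3).$$
So all weighted residuals tend to zero.

For condition (ii), let $\Phi_\nu\to\Phi$ with bounded residuals. Then $c\Phi_\nu\to0$, so $\Phi$ does not depend on $w$. Let $p_k$ and $q_k$ be the coefficients of $y^k$ and $y^kw$ in $\Phi_\nu$. For fixed $k$ they are bounded in $\nu$. The constants below may depend on $k$ but not on $\nu$.

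Taking the coefficient of $y^k$ in $(a_j-1)c\Phi_\nu$ gives
$$(k_j+1)q_{k+e_j}-q_k=O(\eta^2).$$
By induction, $q_k=q_0/k!+O(\eta^2)$.

Equations (S5) and (S6), with the choice of $\Gamma$, give
$$F_kq_k-\eta p_k/k!=O(\eta^2).$$
Combining the two relations yields
$$p_k=F_k\,q_0/\eta+O(\eta).$$
Each $p_k$ converges and some $F_k$ is nonzero, so $q_0/\eta$ converges. The Taylor coefficients of $\Phi$ are therefore proportional to those of $F$. This proves (ii), and Lemma S1 proves (a).

**Part (b).** Add a mode $b$, and for large $\Lambda$ put
$$W=\Lambda b-c^2,\qquad T'=T+(1+\delta c^\dagger)W.$$
The cubic term cancels, so $T'$ is quadratic. Take $d=2$ and
$$\mathcal L_\nu=\{\Gamma T',\ \ \sqrt\Lambda\,W,\ \ \eta^{-1/2}b,\ \ \eta^{-1/2}c,\ \ \eta^{-2}(a_j-1)c\ \ (1\le j\le n)\}.$$
The trial vector $\Psi_\nu'=\Psi_\nu+\Lambda^{-1}b^\dagger c^2\Psi_\nu$ satisfies
$$W\Psi'_\nu=-\Lambda^{-1}b^\dagger c^4\Psi_\nu,\qquad T\Psi_\nu'=\Lambda^{-1}b^\dagger Tc^2\Psi_\nu .$$
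For fixed $\nu$, the changes in the vector and in all weighted residuals tend to zero as $\Lambda\to\infty$. Choosing $\Lambda=\Lambda_\nu\ge\Gamma^2$ large enough gives (i).

For (ii), the limit has both extra modes in vacuum. Apply Eq. (S6) to the $b$-vacuum component of $\Phi_\nu$. We have $T=T'-(1+\delta w)W$, and $|1+\delta w|\le1$ on the path. So the integral is at most
$$C_\nu(\|T'\Phi_\nu\|+\|W\Phi_\nu\|)=O(\eta^2).$$
The rest of the argument for (a) applies to this component unchanged. ∎

### S4. Proof of Theorem 2

#### Lower bound

Put $\theta=200\varepsilon^2$, so that $M=\lfloor E/(2\theta)\rfloor\ge2$. The states on $n-m$ modes with between $1$ and $M$ photons form a space of dimension $D=\binom{M+n-m}{n-m}-1\ge2$.

A cap $\{v:|\langle v|v_0\rangle|^2>15/16\}$ has Haar measure $16^{-(D-1)}$. Hence this space contains $16^{D-1}$ unit vectors $v$ with pairwise squared overlaps at most $15/16$. Put
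$$\psi_v=\sqrt{1-\theta}\,|0\rangle+\sqrt\theta\,v .$$
These states have $\langle N\rangle\le E/2$ and pairwise overlaps at most $1-\theta/32$. Their pairwise trace distances are therefore at least $\sqrt{\theta/32}=2.5\varepsilon$.

By Theorem 1, each $\psi_v\otimes|0^m\rangle$ is a limit of $G_t$ states with $\langle N\rangle\le E$. Take a learner using $S$ copies, and round its output to the nearest $\psi_v\otimes|0^m\rangle$. This identifies $v$ with probability at least $2/3$ on all sufficiently close approximants. By continuity, it does so on the limit states too.

The number of nonvacuum factors in $\psi_v^{\otimes S}$ has mean $\theta S$. Project onto at most $K=\lfloor36\theta S\rfloor$ such factors and normalize. By Markov's inequality, this changes the state by at most $1/6$ in trace distance, so the success probability remains at least $1/2$.

The projected states are symmetric, and they lie in a common space of dimension at most $\binom{D+K}{K}\le2^{D+K}$. The average probability of identifying one of $Q$ states in dimension $D'$ is at most $D'/Q$. Therefore
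$$16^{D-1}/2\le2^{D+K}.$$
This gives $36\theta S\ge K\ge3D-5\ge D/2$, which is Eq. (3). The asymptotic lower bounds follow.

#### Upper bound

For a set $\mathcal K$ of unit vectors in a finite-dimensional subspace, let $V(\mathcal K)$ be one plus the VC dimension of the family of sets
$$\{v:|\langle v|\phi\rangle|>|\langle v|\phi'\rangle|\},\qquad\phi,\phi'\in\mathcal K.\tag{S7}$$

**Lemma S2.** *From $S$ copies of a state within trace distance $\eta$ of $\mathcal K$, one can learn it to trace distance $5\eta+O(\sqrt{V(\mathcal K)/S})$ with probability at least $2/3$.*

*Proof.* Let the subspace have dimension $D$. Measure each copy with the POVM $D|v\rangle\langle v|\,dv$, completed by the projector onto the orthogonal complement.

Suppose $\phi,\phi'\in\mathcal K$ have trace distance $\tau$. Their outcome distributions then have total variation distance
$$\tfrac12D\tau\,\mathbb E\big||v_1|^2-|v_2|^2\big|=\tau/2,$$
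and this distance is attained on the set (S7).

We use Yatracos's minimum distance estimator [14]. Output $\hat\phi\in\mathcal K$ whose probabilities on the sets (S7) best match the empirical frequencies in supremum norm, up to an arbitrarily small slack. By the VC inequality [14], all these frequencies are accurate to $\zeta=O(\sqrt{V/S})$ with probability at least $2/3$.

Let $\phi\in\mathcal K$ be within $\eta$ of the true state. Then $\hat\phi$ and $\phi$ differ by at most $2(\eta+\zeta)$ on each set. Their trace distance is thus at most $4(\eta+\zeta)$, and the triangle inequality finishes the proof. ∎

Let $\Pi_M$ project onto at most $M$ photons. The next lemma is the reason that one mode is saved.

**Lemma S3.** *Let $P\ne0$ be a Hermitian polynomial of degree at most $t$ on $n$ modes, and let $M\ge t$. On the range of $\Pi_M$, the kernel of $\Pi_{M-t}P\Pi_M$ has dimension at most $2t(M+1)^{n-1}$.*

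*Proof.* In Eq. (4), let $l$ be the lexicographically largest shift with $q_l\ne0$. If $P$ annihilates a polynomial whose lexicographically leading exponent is $k$, then $q_l(k)=0$.

The dimension of a space of polynomials equals the number of leading exponents occurring in it. By the Schwartz–Zippel bound, $q_l$ has at most $t(M+1)^{n-1}$ zeros in $\{0,\dots,M\}^n$. Hence
$$\operatorname{rank}(P\Pi_{M-t})\ge\operatorname{rank}\Pi_{M-t}-t(M+1)^{n-1}.$$
The operator $P\Pi_{M-t}$ is the adjoint of $\Pi_{M-t}P\Pi_M$. Finally, $\operatorname{rank}\Pi_M-\operatorname{rank}\Pi_{M-t}\le t(M+1)^{n-1}$. ∎

**Lemma S4.** *Let $A(h)$ be a matrix with $D$ columns that depends linearly on $h\in\mathbb R^\mu$. Let $\mathcal K$ consist of the unit vectors in those kernels $\ker A(h)$ that have dimension at most $r$. Then $V(\mathcal K)=O((\mu+r)\log(2D))$. If $\mu$ and $n$ are fixed and $D\le(M+1)^n$ with $M\ge1$, then also $V(\mathcal K)=O(r+M)$.*

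*Proof.* A shattered set is witnessed by finitely many vectors, and hence by finitely many $h$. Choose an $r\times D$ matrix $Y$ that is injective on each of the corresponding kernels. A generic matrix will do.

For these $h$, the matrix $G(h)=A(h)^\dagger A(h)+Y^\dagger Y$ is invertible. Each witnessing vector has the form
$$\phi=\operatorname{adj}(G(h))\,Y^\dagger x,\qquad x=Y\phi/\det G(h)\in\mathbb C^r .$$
Membership of a fixed $v$ in the set (S7) is therefore decided by the sign of a polynomial of degree at most $4D$ in $2\mu+4r$ real parameters.

By Warren's bound, signs of polynomials of degree $d'$ in $j$ real parameters can shatter only $O(j\log(2d'))$ points [15]. This proves the first claim.

For the second, each $h_i$ occurs in $\phi$ with exponent less than $2D\le(M+1)^{n+1}$. Treat the powers $h_i^{\,j(M+1)^l}$, for $0\le j\le M$ and $0\le l\le n$, as independent parameters. This can only enlarge the set of sign patterns. Writing exponents in base $M+1$ expresses each monomial in $h$ as a product of at most $\mu(n+1)$ of these parameters. We now have $O(r+M)$ parameters and bounded degree. ∎

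To finish, let $\psi$ be a $G_t$ state with $\langle N\rangle\le E$, and put $M=t+\lceil100E/\varepsilon^2\rceil$. Its normalized truncation to $M$ photons is within trace distance $\sqrt{E/M}\le\varepsilon/10$ of it.

Let $P=H-E_0$. This polynomial is nonzero, annihilates $\psi$, and changes the photon number by at most $t$. So the truncation lies in the kernel of $\Pi_{M-t}P\Pi_M$.

Let $\mathcal K$ be the set of unit vectors in all such kernels. Lemmas S3 and S4 give $V(\mathcal K)=O(M^{n-1})$ for $n\ge2$ and $V(\mathcal K)=O(\log M)$ for $n=1$. By Lemma S2, $O(V(\mathcal K)/\varepsilon^2)$ copies suffice. ∎

For unrestricted pure states, take $m=0$ in the lower bound and take $A=0$, $r=D$ in the upper bound. This gives $\Theta(E^n/\varepsilon^{2n+2})$.

### S5. Proof of Theorem 3

#### Upper bound

Let $\psi,\psi'$ be in the class, with parent Hamiltonians normalized by $|H|=|H'|=1$. In either state, every monomial of degree at most four has expectation $O(n^2)$. Since $\psi'$ minimizes $H'$,
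$$\Delta\,(1-|\langle\psi|\psi'\rangle|^2)\le\langle H\rangle_{\psi'}-\langle H\rangle_\psi\le O(n^2)\,|H-H'| .$$
States at trace distance at least $1/100$ thus have Hamiltonians at distance $\Omega(\Delta/n^2)$, in a normed space of dimension $O(n^4)$.

By a volume bound, a maximal $1/100$-separated set $\mathcal K$ has $\log|\mathcal K|=O(n^4\ell)$. Lemma S2, with $V(\mathcal K)\le1+2\log_2|\mathcal K|$, proves the upper bound.

#### Lower bound

The construction in Section S2 gives no useful gap estimate, so we use a different one. It stores $D=2^p$ signs in coefficients of $O(p^2D)$ bits. Below, $o(1)$ refers to $p\to\infty$ and is uniform in the signs. All implied constants are absolute.

**Encoding the signs.** Fix signs $\epsilon_k\in\{\pm1\}$ for $k\in\{0,1\}^p$. For a positive integer $Q$, put $q_k=Q+\sum_j2^{j-1}k_j$.

For $x\ge y\ge2$, the number of positive integers up to $x$ with no prime factor above $y$ is $O(xe^{-\log x/(2\log y)})$ [16]. Apply this with $y=D$ and $x=2D^{4p}$. For large $p$, a union bound gives $Q\le D^{4p}$ such that every $q_k$ has a prime factor $r_k>D$. The $q_k$ differ by less than $D$, so $r_k$ divides no other $q_l$.

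Put $Z=\prod_kq_k$ and $B=Z^2$, so that $\log B=O(p^2D)$. The number $(Z/r_k)/q_l$ is an integer for $l\ne k$, and it has denominator $r_k$ for $l=k$. Take an integer combination of the $Z/r_k$ and reduce it modulo $Z$. This gives $1\le K'\le Z$ for which every $K'/q_k\bmod1$ is a prescribed multiple of $1/r_k$. Choose these multiples so that $|e^{2\pi iK'/q_k}-\epsilon_k|\le\pi/D$.

Define
$$\Omega=\frac Z\pi\Big(Q+\sum_j2^{j-1}a_j^\dagger a_j\Big),\qquad U=\frac{\Omega+i}{\Omega-i},\qquad K=ZK'\le B .$$
The eigenvalue of $U^K$ on $|k\rangle$ is
$$U_k^K=e^{2iK\arctan(\pi/(Zq_k))}=e^{2\pi iK'/q_k}+O(1/Z)=\epsilon_k+o(1).$$
With $\chi=D^{-1/2}\sum_k|k\rangle$, the state $U^{-K}\chi$ is therefore within $o(1)$ of $D^{-1/2}\sum_k\epsilon_k|k\rangle$.

**A linear system.** Add a clock mode $c$, and put $\rho=1-1/(2K)$. Consider the following equations in five unknown vectors $f,F,g,g',h$:
$$\begin{gathered}cf=0,\qquad F=f+c^\dagger g,\qquad(\Omega-i)cF=\rho(\Omega+i)c^\dagger F,\\F=h+(c^\dagger c-2K)g',\qquad(a_j+a_j^\dagger a_j-1)h=0\quad(1\le j\le p).\end{gathered}\tag{S8}$$

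One solution has $f=f^*:=U^{-K}\chi\otimes|0\rangle$ and
$$F=\sum_{j\ge0}\gamma_j\rho^j\,U^{j-K}\chi\otimes|2j\rangle,\qquad\gamma_j^2=4^{-j}\binom{2j}{j}\in\Big[\frac1{2j+1},1\Big].$$
Take $h$ to be the $j=K$ term of $F$. Obtain $g$ and $g'$ by solving their equations componentwise, setting the $2K$-photon clock component of $g'$ to zero. For fixed $s$, all these vectors have $\|\cdot\|_s\le B^{O(1)}$.

Now name each partial product of ladder operators acting on an unknown as a new unknown. For example, $a_j^\dagger a_jcF$ introduces $cF$ and $a_jcF$. Then Eq. (S8) becomes a system of $O(p)$ equations
$$\sum_qA_{lq}f_q=0$$
in $O(p)$ unknowns, with $f_0=f$. Each $A_{lq}$ has degree at most one and coefficients at most $B^{O(1)}$. Let $f_q^*$ be the extension of the solution above. Each $f_q^*$ has at most one photon in each mode $a_j$.

**The Hamiltonian.** Add a mode $b_q$ for each unknown, and let $N_b$ count the photons in these modes. Put
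$$L_l=b_0A_{l0}+\delta^{-1}\sum_{q\ge1}b_qA_{lq},$$
$$H=(N+1)^2+B\sum_{q\ge1}b_q^\dagger b_q+\Lambda^2\Big[(N_b-1)^2+\sum_ja_j^{\dagger2}a_j^2+\sum_lL_l^\dagger L_l\Big].$$
This has the form (S1) with $d=2$. The bracket annihilates the vector
$$b_0^\dagger f^*+\delta\sum_{q\ge1}b_q^\dagger f_q^* .$$
Take $1/\delta$ to be a sufficiently large fixed power of $B$. The ground energy is then at most $(p+2)^2+1$.

**The gap.** Let $\Phi$ be any unit Schwartz vector with energy at most $(p+2)^2+2$. Write its $N_b=1$ component as $b_0^\dagger f_0+\delta\sum_{q\ge1}b_q^\dagger f_q$. These $f_q$ satisfy each first-order equation up to norm $O(p/\Lambda)$.

The residuals of Eq. (S8) are sums of polynomials of bounded degree applied to these first-order residuals. Hence each of their Fock components with at most $2K+p$ photons is at most $B^{O(1)}/\Lambda$. Write $\approx$ for equality up to an error of this size. Index components by $k\in\{0,1\}^p$ and the clock photon number. The last four equations in (S8) give
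$$F_{k,0}\approx f_{k,0},\qquad F_{k,2j+2}\approx\rho U_k\sqrt{\tfrac{2j+1}{2j+2}}\,F_{k,2j}\quad(j<K),$$
$$F_{k,2K}\approx h_{k,2K},\qquad h_{k+e_j,2K}\approx h_{k,2K}\quad(k_j=0).$$
The multipliers in the recursion have modulus at most one, so the errors only add. Also $\gamma_K\rho^K\ge B^{-O(1)}$. It follows that $U_k^Kf_{k,0}$ is independent of $k$, up to an error $B^{O(1)}/\Lambda$.

Take $\Lambda$ to be a sufficiently large fixed power of $B$. The first equation in (S8) and the remaining penalties in $H$ show that all other components of $\Phi$ have total norm $o(1)$. Hence $\Phi$ is within $o(1)$ of a multiple of $b_0^\dagger f^*$.

In particular, no such $\Phi$ is orthogonal to $b_0^\dagger f^*$. So the second eigenvalue of $H$, counted with multiplicity, exceeds $(p+2)^2+2$. The ground state is therefore unique, has gap at least one, and is within $o(1)$ of $b_0^\dagger f^*$ up to a phase. It also satisfies $\langle(N+1)^2\rangle\le(p+2)^2+1$.

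**Counting copies.** Pad to $n$ modes by adding the number operators of the unused modes. For a suitable constant $C_0$, the construction fits whenever $C_0p\le n$. It then has $\langle(N+1)^2\rangle\le n^2$ and
$$|H|\le n+e^{C_0p^22^p}.$$
Choose the largest $p$ with $C_0p\le n$ and $e^{C_0p^22^p}\le1/(2\Delta)$. Since $\Delta\le n^{-2}$, this $p$ tends to infinity with $n$, and all our ground states belong to the class.

By Hoeffding's inequality, there are $2^{\Omega(D)}$ sign patterns whose states have pairwise overlaps at most $1/2$ in absolute value. The corresponding ground states are more than $1/5$ apart in trace distance. A learner therefore identifies the pattern with probability at least $2/3$.

The average single-copy state occupies $O(p)$ modes and has mean photon number $O(p)$, so its entropy is $O(p)$. By subadditivity, Holevo's bound, and Fano's inequality,
$$S=\Omega(2^p/p)\ge c\min\{2^{cn},\ \ell/\log^3\ell\}.\qquad∎$$
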